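# EXCEPTIONAL LEVELS IN PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED CONTROL OF ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Casas obtained a qualified Pontryagin principle for elliptic variational inequalities under a strong stability condition, which holds at almost every level $\delta$ of the state constraint. We determine how far "almost every" can be improved for the constraint $y\ge\psi-\delta$ in dimension $n$, assuming $\psi\in C^{1,1}$, bounded data and an inward pointing condition. Within this class, strong stability holds at all levels, for all maximal monotone graphs and all costs, if and only if $1/|\nabla\psi|$ is locally square integrable. For the obstacle problem with $\psi\in C^k$, $k\ge2$, the unstable levels have Hausdorff dimension at most $n/k$. A problem with linear cost attains this bound when $k\ge n$. When $k<n$, its unstable levels can contain any null subset of $(0,1)$. In these last two examples the qualified principle, with the usual complementarity condition, fails as well.

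**Key words.** Pontryagin's principle, variational inequalities, obstacle problem, state constraints, calmness, Hausdorff dimension

**AMS subject classifications.** 49K20, 49K40, 49J40, 35J86

**1. Introduction.** Optimality conditions for the control of elliptic variational inequalities were studied by Barbu [1] and Mignot and Puel [13], and in Pontryagin's form by Bonnans and Tiba [4]. For problems with state constraints see He [11] and Yong [21]. Bonnans and Casas [3] considered an arbitrary maximal monotone graph and a constraint $g(x,y(x))\le\delta$. They proved a qualified principle, that is, one in which the multiplier of the cost equals one, whenever the optimal cost is strongly stable with respect to $\delta$. This is the calmness of Clarke [8] and Burke [6]. Since the optimal cost is monotone in $\delta$, it holds outside a null set of levels [3, Proposition 3.2]. That argument does not say which levels are exceptional.

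More is known in two situations. Neitzel and Wachsmuth [14] treat the obstacle problem with a state bound on the side opposite to the obstacle. There the admissible controls form a convex set and a Slater point gives multipliers. In finite-dimensional semi-algebraic programming, Bolte, Hochart and Pauwels [2] show that constraint qualification fails at only finitely many levels. We know of no earlier result locating the exceptional levels for a general graph, or for a state bound on the same side as the obstacle.

In this article we study the constraint $y\ge\psi-\delta$, with bounded data and $\psi\in C^{1,1}$. We impose an inward pointing condition, analogous to that of Soner [16]. For a semilinear equation this condition removes all exceptional levels. For a variational inequality it does not, because a region where the state sits at a jump of the graph absorbs corrections of the control. We bound the absorbed amount in terms of $\psi$, and construct examples showing that the resulting criteria are sharp. One consequence is that, for $n\ge3$ and a Morse function $\psi$, the stability hypothesis of [3, Theorem 7.4] is automatic in our setting, whatever the graph. In the plane, a single saddle point of $\psi$ can destroy it for the obstacle problem.

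Several tools are classical: bounded penalization in the manner of Lewy and Stampacchia (see [12], [15]), quadratic growth derived from Harnack's inequality (see Caffarelli [7]), and diffuse perturbations of the control (see [21]). Our functions with many critical values follow the ideas of Whitney [18] and Yomdin [19], [20].

Section 2 describes the problem and Section 3 contains the statements. The upper estimates are proved in Section 4. Section 5 gives the example for general graphs, and Sections 6 and 7 give the lower bounds for the obstacle problem.

**2. Setting of the problem.** Let $\Omega\subset R^n$, $n\ge1$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $m$ be the Lebesgue measure. The state is governed by

$$Ay+\beta(y)\ni f(x,y,u(x))\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with Lipschitz coefficients, and $\beta$ is a maximal monotone graph with $0\in\beta(0)$. The *obstacle graph* is the subdifferential of the indicator function of $[0,\infty)$.

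The controls take values in a nonempty bounded subset $K$ of a Euclidean space. The functions $f,L:\Omega\times R\times K\to R$ are measurable and of class $C^1$ in $y$, with $\partial_yf\le0$. We assume that $f,L,\partial_yf,\partial_yL$ are bounded when $y$ stays in a bounded set. These are the hypotheses of [3], with bounded majorants in place of integrable ones.

Let $\mathcal K$ be the set of measurable $u:\Omega\to K$ for which $f(x,y,u(x))$ and $L(x,y,u(x))$ are measurable in $x$. It carries Ekeland's distance $d(u,v)=m(\{u\ne v\})$. By [3, Theorem 7.1], each $u\in\mathcal K$ has a unique state $y_u$, and the states are bounded in $H_0^1(\Omega)\cap C^{0,\alpha}(\overline\Omega)$ for some $\alpha>0$. We write $\xi_u=f(\cdot,y_u,u)-Ay_u\in\beta(y_u)$.

Given $\psi\in C^{1,1}(R^n)$, we consider

$$(P_\delta)\quad\begin{cases}\min\ J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx\\[1mm] u\in\mathcal K,\quad \psi(x)-y_u(x)\le\delta\quad\forall x\in\Omega.\end{cases}$$

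Controls satisfying the constraint are called admissible, and $\phi(\delta)=\inf(P_\delta)$. As in [3], the problem is *strongly stable on the right* if $\phi(\delta)-\phi(\delta+t)=O(t)$ as $t\searrow0$. It is *strongly stable* if also $\phi(\delta-t)-\phi(\delta)=O(t)$.

The inward pointing condition says that some control makes the state bound a strict subsolution.

**(I)** *There exist $\delta_0\ge\max_\Gamma\psi$, $\kappa>0$, $b\in L^\infty(\Omega)$ and $u^+\in\mathcal K$ such that, for almost every $x$,*

$$\begin{cases}\beta(s)\subset(-\infty,b(x)]\quad\forall s<\psi(x)-\delta_0,\\ f(x,\psi(x)-\delta_0,u^+(x))\ge A\psi(x)+b(x)+\kappa.\end{cases} \tag{2.2}$$

For the obstacle graph one can take $b=0$. We shall use the following standard facts.

LEMMA 2.1. (a) *Let $F(x,s)$ be a bounded Carathéodory function, nonincreasing in $s$. Then there is a unique pair $y\in H_0^1(\Omega)\cap C(\overline\Omega)$, $\xi\in L^\infty(\Omega)$ with $Ay+\xi=F(\cdot,y)$ and $\xi\in\beta(y)$. Moreover $\|\xi\|_\infty\le\sup|F|$.*

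(b) *Let $v\in H^1(\Omega)\cap C(\overline\Omega)$ satisfy $Av\in L^\infty(\Omega)$ and $v\le0$ on $\Gamma$. Then $\int_{\{v>0\}}Av\,dx\ge0$. If $Av\le0$ a.e. on $\{v>0\}$, then $v\le0$.*

(c) *If $v\in H^1(\Omega)$ and $Av\in L^\infty(\Omega)$, then $v\in W^{2,q}_{loc}(\Omega)$ for all $q<\infty$, and $Av=0$ a.e. on each level set of $v$.*

Part (a) follows by Yosida approximation; see [5] and the proof of [3, Theorem 7.1]. For (b), use the test functions $\min\{v^+/\tau,1\}$, $\tau\searrow0$, and $v^+$. For (c) see [10]. Applying (b) to $\psi-\delta_0-y_{u^+}$ shows that, under (I), $u^+$ is admissible for $(P_{\delta_0})$. Hence every level $\delta>\delta_0$ is strictly feasible.

DEFINITION 2.2. *Let $H(x,y,v,p)=L(x,y,v)+pf(x,y,v)$. A solution $\overline u$ of $(P_\delta)$, with state $\overline y$, is qualified if there exists $p\in W_0^{1,1}(\Omega)$ such that $A^\star p$ is a finite measure, $p=0$ a.e. on $\{\xi_{\overline u}\in\operatorname{int}\beta(\overline y)\}$, and for every $v\in K$*

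$$H(x,\overline y(x),\overline u(x),p(x))\le H(x,\overline y(x),v,p(x))\quad\text{a.e. }x\in\Omega. \tag{2.3}$$

Here $A^\star$ is the formal adjoint of $A$. We use this definition only in negative statements about the obstacle problem. For that reason it retains very little of the adjoint equation. The vanishing of $p$ is the usual complementarity condition; see [1].

REMARK 2.3. *In [3, Theorem 7.4] the contribution of $\beta$ to the adjoint equation is a limit of $\beta_q'(y_q)p_q$, where $\beta_q$ is a $(1/q)$-uniform approximation of $\beta$. For the obstacle graph, take $\beta_q$ concave and zero on $[0,\infty)$. The adjoint state constructed there then satisfies Definition 2.2. Indeed, testing the equation of $p_q$ with its sign bounds $\beta_q'(y_q)p_q$ in $L^1(\Omega)$, so $A^\star p$ is a measure. Concavity gives $|\beta_q|\le\beta_q'/q$, whence $\int|\xi_{\overline u}||p|=\lim\int|\beta_q(y_q)||p_q|=0$.*

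We shall also use two elementary tools. By Vitali's lemma, a family of balls with bounded radii has a countable disjoint subfamily whose fivefold dilates cover its union. Next, let $Q$ be a ball or cube of size $\rho$, and let $v\in H^1(Q)$ take each of the values $0$ and $1$ on at least a fixed fraction of $Q$. Poincaré's inequality gives

$$\int_Q|\nabla v|\,dx\ge c\rho^{n-1},\qquad\int_Q|\nabla v|^2dx\ge c\rho^{n-2}, \tag{2.4}$$

with $c>0$ depending only on $n$ and that fraction.

**3. The stable and the exceptional levels.** We call a closed set $\Sigma\subset R$ a *singular set* of $\beta$ if there is a constant $\ell$ such that $|\xi-\xi'|\le\ell|s-s'|$ whenever $\xi\in\beta(s)$, $\xi'\in\beta(s')$ and the segment $[s,s']$ does not meet $\Sigma$. One can always take $\Sigma=R$. For the obstacle and sign graphs one can take $\Sigma=\{0\}$.

THEOREM 3.1. *Assume* (I), *let $\Sigma$ be a singular set of $\beta$, and let $\delta_1>\delta_0$. There exist $C,t_0>0$ and a compact set $\Omega'\subset\Omega$ with the following property. If $\delta\ge\delta_1$, $0<t\le t_0$ and $u$ is admissible for $(P_{\delta+t})$, then some $\tilde u$ admissible for $(P_\delta)$ satisfies*

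$$d(u,\tilde u)+|J(\tilde u)-J(u)|\le C\,\omega(\delta,t), \tag{3.5}$$

*where*

$$\omega(\delta,t)=t+t\int_{\Omega'}\frac{dx}{|\nabla\psi|^2+\operatorname{dist}(\psi-\delta,\Sigma)+t}. \tag{3.6}$$

*For the obstacle graph, the same is true with*

$$\omega(\delta,t)=t+m(\{x\in\Omega:|\psi(x)-\delta|\le Ct\}). \tag{3.7}$$

*In particular $\phi(\delta)-\phi(\delta+t)\le C\omega(\delta,t)$.*

For an equation, where $\beta=0$ and $\Sigma=\emptyset$, (3.6) reads $\omega=t$. Thus, under (I), any exceptional level is due to the graph. The next theorem identifies the bounds $\psi$ for which no graph can produce one.

THEOREM 3.2. *Let $\psi\in C^{1,1}(R^n)$.*

(a) *If $|\nabla\psi|^{-2}\in L^1_{loc}(\Omega)$, then for all data $A,\beta,K,f,L$ satisfying* (I), *$\phi$ is locally Lipschitz on $(\delta_0,\infty)$. Hence [3, Theorem 7.4] applies to every solution of $(P_\delta)$, for every $\delta>\delta_0$.*

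(b) *If $|\nabla\psi|^{-2}\notin L^1_{loc}(\Omega)$, then for each $\delta>\max_\Gamma\psi$ there are data satisfying* (I), *with $\delta_0=\max_\Gamma\psi$, such that $(P_\delta)$ has a solution and*

$$\lim_{t\searrow0}\frac{\phi(\delta)-\phi(\delta+t)}t=+\infty.$$

*One can take $A=-\Delta$, $f=u$, $K$ a compact interval, $\beta$ bounded, and $L$ convex in $u$ and independent of $y$.*

For $n\ge3$ every Morse function falls under (a). For $n\le2$ every $\psi$ with a critical point in $\Omega$ falls under (b). For a fixed graph with few singularities, Theorem 3.1 locates the exceptional levels.

COROLLARY 3.3. *Assume* (I).

(a) *If $\beta$ has a countable singular set and $\psi\in C^k$, $k\ge2$, then the levels $\delta>\delta_0$ at which $(P_\delta)$ is not strongly stable have zero Hausdorff measure of dimension $n/k$.*

(b) *For the obstacle graph, $(P_\delta)$ is strongly stable at each $\delta>\delta_0$ such that*

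$$m(\{x\in\Omega:|\psi(x)-\delta|\le t\})=O(t)\quad\text{as }t\searrow0. \tag{3.8}$$

*Proof.* Let $V$ be the set of critical values of $\psi$ in $\Omega$. If $\delta\notin V-\Sigma$, the denominator in (3.6) is bounded away from zero on $\Omega'$ for all levels near $\delta$. Hence $\phi$ is Lipschitz near $\delta$. By [9, Theorem 3.4.3], the critical values of a $C^k$ function of $n$ variables form an $\mathcal H^{n/k}$-null set. This proves (a). For (b), apply (3.7) at the levels $\delta$ and $\delta-t$. □

Both parts are optimal for the following problem, in which $\beta$ is the obstacle graph:

$$(Q_\delta)\quad\begin{cases}\min\displaystyle\int_\Omega(y+u)\,dx\\[1mm] -\Delta y+\beta(y)\ni u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\\ |u|\le M,\quad y\ge\psi-\delta.\end{cases}$$

We take $\delta>0$ and $M>0$, and suppose that

$$\psi\text{ has compact support in }\Omega,\qquad M\ge100\,n\operatorname{Lip}(\nabla\psi). \tag{3.9}$$

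Then (I) holds with $\delta_0=0$, $b=0$ and $u^+=M$.

THEOREM 3.4. *Under (3.9), $(Q_\delta)$ has a unique solution for every $\delta>0$. Its value satisfies*

$$\phi(\delta)-\phi(\delta+t)\ge c_nM\,m(\{\delta<\psi\le\delta+t\})\qquad\forall\delta,t>0, \tag{3.10}$$

*with $c_n>0$ depending only on $n$. Consequently $(Q_\delta)$ is strongly stable if and only if (3.8) holds.*

Let $\mathcal E$ be the set of $\delta>0$ such that $(Q_\delta)$ is not strongly stable on the right and its solution is not qualified.

THEOREM 3.5. *Let $k\ge2$ be an integer.*

(a) *If $k\ge n$, there exists $\psi\in C_c^k(\Omega)$ such that $\mathcal E$ has Hausdorff dimension exactly $n/k$.*

(b) *If $k<n$, then for every Lebesgue null set $E\subset(0,1)$ there exists $\psi\in C_c^k(\Omega)$ such that $E\subset\mathcal E$.*

*Both conclusions hold for every $M$ satisfying (3.9).*

Since a null set can be residual, (b) shows that, for $n\ge3$ and a $C^2$ bound, the qualified principle can fail at a generic level of $(0,1)$ in the sense of Baire.

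**4. Proof of the upper estimates.** We prove Theorem 3.1. All constants in this section are independent of $\delta\ge\delta_1$, $t$ and $u$. We take $t_0\le\min\{1,(\delta_1-\delta_0)/4\}$ and will reduce it once more below.

Truncate the second argument of $f$ outside an interval containing the values of all states and of $\psi-\delta_0$. This changes neither the states nor (I), so we may assume that $f$ is bounded and Lipschitz in $y$.

Let $y=y_u\ge\psi-\delta-t$ and $\xi=\xi_u$. Put $h=A\psi+b$ and $N=\|h\|_\infty+\sup|f|$, and define

$$F(x,s)=\max\Big\{f(x,s,u(x)),\ h(x)-\frac Nt\big(s-\psi(x)+\delta-t\big)^+\Big\}.$$

Then $|F|\le N$ and $F$ is nonincreasing in $s$. Also $F\ge h$ for $s\le\psi-\delta+t$, while $F=f(\cdot,s,u)$ for $s\ge\psi-\delta+2t$. Let $(\hat y,\hat\xi)$ be the pair given by Lemma 2.1(a), and set

$$\lambda=F(\cdot,\hat y)-f(\cdot,\hat y,u).$$

We have $0\le\lambda\le2N$ and $|\xi|,|\hat\xi|\le N$. Moreover

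$$\hat y<\psi-\delta+2t\quad\text{and}\quad F(\cdot,\hat y)\le h\qquad\text{a.e. on }\{\lambda>0\}. \tag{4.11}$$

LEMMA 4.1. *We have*

$$y\le\hat y\le y+3t,\qquad\hat y\ge\psi-\delta+t. \tag{4.12}$$

*There is a control $\tilde u$, admissible for $(P_\delta)$, with $d(u,\tilde u)+|J(\tilde u)-J(u)|\le C(t+\int_\Omega\lambda\,dx)$.*

*Proof.* We apply Lemma 2.1(b) three times. On $\{y>\hat y\}$ we have $\xi\ge\hat\xi$ and $f(\cdot,y,u)\le F(\cdot,\hat y)$, so $A(y-\hat y)\le0$. On $\{\hat y>y+3t\}$ we have $\lambda=0$ by (4.11), so $A(\hat y-y)\le0$. On $\{\hat y<\psi-\delta+t\}$ we have $\hat\xi\le b$, so $A\hat y\ge h-b=A\psi$. This gives (4.12).

Let $G=f(\cdot,\hat y,u^+)-f(\cdot,\hat y,u)$. On $\{\lambda>0\}$ we have $\hat y<\psi-\delta_0$, and (2.2) and (4.11) give $G\ge\lambda+\kappa$. Hence $\lambda=\theta G$ for a measurable $\theta$ with $0\le\theta\le\min\{1,\lambda/\kappa\}$.

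Choose measurable sets $E_j$ with $1_{E_j}\to\theta$ weakly$^\star$ in $L^\infty(\Omega)$. Let $u_j=u^+$ on $E_j$ and $u_j=u$ elsewhere, and let $y_j$ be its state. Then

$$A\hat y+\hat\xi=f(\cdot,\hat y,u_j)+Ae_j,\qquad\text{where }e_j\in H_0^1(\Omega),\quad Ae_j=(\theta-1_{E_j})G.$$

The functions $e_j$ tend weakly to zero and are bounded in $C^{0,\alpha}(\overline\Omega)$, so $\|e_j\|_\infty\to0$. Lemma 2.1(b), applied to $\pm(\hat y-y_j-e_j)-\|e_j\|_\infty$, gives $\|\hat y-y_j\|_\infty\le2\|e_j\|_\infty$.

For large $j$ we therefore have $y_j\ge\psi-\delta$, $\|y_j-y\|_\infty\le4t$ and $m(E_j)\le t+\kappa^{-1}\int\lambda$. Since $L$ and $\partial_yL$ are bounded on the range of the states, we can take $\tilde u=u_j$. □

It remains to estimate $\int\lambda$. The function $z=\hat y-y$ satisfies $0\le z\le3t$ and

$$\lambda=Az+(\hat\xi-\xi)+f(\cdot,y,u)-f(\cdot,\hat y,u).$$

Test this identity with $(4t-z)\zeta^2$, where $\zeta$ is Lipschitz with compact support in $\Omega$. The term $Az$ contributes at most

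$$-c\int|\nabla z|^2\zeta^2+Ct\int|\nabla z||\zeta||\nabla\zeta|\le Ct^2\int|\nabla\zeta|^2.$$

As $t\le4t-z\le4t$, we obtain

$$\int_\Omega\lambda\zeta^2dx\le Ct\int_\Omega(|\nabla\zeta|^2+\zeta^2)\,dx+4\int_\Omega(\hat\xi-\xi)^+\zeta^2dx. \tag{4.13}$$

Let $w=y-\psi+\delta+t$. Then $w\ge0$, $|Aw|\le C$, and $\lambda$ vanishes outside $S=\{w\le3t\}$. We have $y-\psi\ge-\delta_0$ on $\Gamma$, whereas $y-\psi\le-\delta_0-(\delta_1-\delta_0)/2$ on $S$. By equicontinuity of the states, $\operatorname{dist}(S,\Gamma)\ge8\rho_0$ for a fixed $\rho_0\in(0,1]$. We require $t_0\le\rho_0^2$.

Let $x_0\in S$ and $\sqrt t\le r\le\rho_0$. Harnack's inequality [10, Theorems 8.17 and 8.18] gives $w\le C(w(x_0)+r^2)\le Cr^2$ on $B(x_0,2r)$. The interior gradient estimate [10, Theorem 8.32] then gives $|\nabla w|\le Cr$ on $B(x_0,r)$. Thus

$$|\nabla y-\nabla\psi(x_0)|\le C_1r\quad\text{on }B(x_0,r). \tag{4.14}$$

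Write $\Lambda=\operatorname{Lip}(\nabla\psi)$ and fix $\epsilon>0$ with

$$1/\epsilon\ge20(C_1+\Lambda+5),\qquad\epsilon\big(1+\|\nabla\psi\|_{L^\infty(\Omega)}\big)\le\rho_0.$$

Define

$$\sigma(x)=\min\{1,\operatorname{dist}(\psi(x)-\delta,\Sigma)\},\qquad r(x)=\max\big\{\sqrt t,\ \epsilon|\nabla\psi(x)|,\ \epsilon\sqrt{\sigma(x)}\big\}.$$

LEMMA 4.2. *For $x_0\in S$ and $r=r(x_0)$,*

$$\int_{B(x_0,r/2)}\lambda\,dx\le Ctr^{n-2}. \tag{4.15}$$

*Proof.* If $r=\sqrt t$, use $\lambda\le2N$. In the other two cases, (4.13) with a cutoff function on $B=B(x_0,r)$ shows that it suffices to prove $\int_B(\hat\xi-\xi)^+\le Ctr^{n-2}$.

Suppose that $r=\epsilon|\nabla\psi(x_0)|$, and let $e=\nabla\psi(x_0)/|\nabla\psi(x_0)|$. By (4.14), $\partial_ey\ge r$ on $B$. Let $\beta_N(s)$ be the truncation to $[-N,N]$ of $\sup\bigcup_{s'\le s}\beta(s')$, with $\sup\emptyset=-\infty$. This function is nondecreasing, and

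$$(\hat\xi-\xi)^+\le\beta_N(y+3t)-\beta_N(y-t),\qquad\int_R[\beta_N(s+3t)-\beta_N(s-t)]\,ds\le8Nt.$$

On each chord of $B$ parallel to $e$ we can use $y$ as the variable of integration. The integral of $(\hat\xi-\xi)^+$ along the chord is therefore at most $8Nt/r$. Fubini's theorem gives the required bound.

Finally suppose that $r=\epsilon\sqrt{\sigma(x_0)}$. On $B$ we have $|\nabla y|\le(1/\epsilon+C_1)r$, and $|y(x_0)-\psi(x_0)+\delta|\le2t$. Hence the values of $y$ and $\hat y$ on $B$ differ from $\psi(x_0)-\delta$ by at most

$$(1/\epsilon+C_1+5)r^2\le2\epsilon\,\sigma(x_0)<\sigma(x_0).$$

They lie in an interval disjoint from $\Sigma$, so $\hat\xi-\xi\le3\ell t$ on $B$. Since $r\le1$, this suffices. □

*Proof of Theorem 3.1.* By Vitali's lemma there are points $x_i\in S$, with $r_i=r(x_i)$, such that the balls $B_i=B(x_i,r_i/10)$ are disjoint and the balls $B(x_i,r_i/2)$ cover $S$. On $B_i$ we have $|\nabla\psi|\le Cr_i$, and therefore $|\nabla\psi|^2+\sigma+t\le Cr_i^2$. With $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge\rho_0\}$, (4.15) gives

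$$\int_\Omega\lambda\,dx\le Ct\sum_ir_i^{n-2}\le Ct\int_{\Omega'}\frac{dx}{|\nabla\psi|^2+\sigma+t}.$$

Together with Lemma 4.1, this proves (3.5) with (3.6).

Now let $\beta$ be the obstacle graph. We use Lemma 4.2 with $\Sigma=R$, so that $r=\max\{\sqrt t,\epsilon|\nabla\psi|\}$ is $1$-Lipschitz. Fix a cutoff function $\zeta_0$ equal to $1$ where $\operatorname{dist}(x,\Gamma)\ge8\rho_0$ and to $0$ where $\operatorname{dist}(x,\Gamma)\le4\rho_0$. Set

$$\zeta=\zeta_0\min\Big\{1,\frac{(\psi-\delta-t)^+}{r^2}\Big\},\qquad T=\{x\in\operatorname{supp}\zeta_0:|\psi(x)-\delta|\le2r(x)^2\}.$$

Where $\zeta\ne0$ we have $\hat y\ge y>0$, so $\hat\xi=\xi=0$. Also $|\nabla\zeta|\le C+Cr^{-1}1_T$. Where $\lambda>0$ and $\zeta<1$, we have $-2t<\psi-\delta<t+r^2$, by (4.11) and $\hat y\ge0$. Such points belong to $S\cap T$. Hence (4.13) gives

$$\int_\Omega\lambda\,dx\le Ct+Ct\int_Tr^{-2}dx+\int_{S\cap T}\lambda\,dx.$$

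Apply Vitali's lemma to $T$ and to $S\cap T$. Using the Lipschitz continuity of $r$ in the first case and (4.15) in the second, we bound each of the last two terms by a sum $Ct\sum r(x_i)^{n-2}$. In each sum $x_i\in T$ and the balls $B(x_i,r(x_i)/10)$ are disjoint. So (3.7) follows once we show that, for $x_0\in T$ and $r=r(x_0)$,

$$tr^{n-2}\le C\,m\big(B(x_0,r/10)\cap\{|\psi-\delta|\le Ct\}\big). \tag{4.16}$$

If $r=\sqrt t$, then $|\psi-\delta|\le Ct$ on the whole ball. Otherwise $\nabla\psi(x_0)=(r/\epsilon)e$ with $|e|=1$. For $x'\perp e$, $|x'|\le r/20$ and $|\tau|\le r/20$, we have

$$|\psi(x_0+x'+\tau e)-\delta-\tau r/\epsilon|\le(2+\Lambda)r^2.$$

Along each of these segments $\psi-\delta$ passes from below $-t$ to above $t$, with slope at most $Cr$. It therefore lies in $[-t,t]$ on a set of length at least $ct/r$. Integration in $x'$ proves (4.16). □

**5. Proof of the criterion for general graphs.** Theorem 3.2(a) follows from Theorem 3.1 with $\Sigma=R$. To prove (b), we construct an optimal state with infinitely many plateaus, each surrounded by a region where the constraint is active.

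Choose a compact set $\Omega_0\subset\Omega$ with $\int_{\Omega_0}|\nabla\psi|^{-2}=\infty$. There is a Lipschitz function $\gamma\ge|\nabla\psi|$, positive a.e. on $\Omega_0$, with $\int_{\Omega_0}\gamma^{-2}=\infty$. Indeed, if $Z=\Omega_0\cap\{\nabla\psi=0\}$ is null, take $\gamma=|\nabla\psi|$. Otherwise take $\gamma=|\nabla\psi|+|x_1-s|$, where $s$ is a Lebesgue point, with positive value, of $\tau\mapsto\mathcal H^{n-1}(Z\cap\{x_1=\tau\})$.

Apply Vitali's lemma to the balls $B(x,\epsilon\gamma(x))$ with $x\in\Omega_0$ and $\gamma(x)>0$. For small $\epsilon$ they lie in a fixed compact subset of $\Omega$, and $\gamma$ is comparable to $\gamma(x)$ on their fivefold dilates. We obtain disjoint balls $B_i=B(a_i,r_i)$, $i\ge1$, such that

$$|\nabla\psi|\le Cr_i\ \text{ on }B_i,\qquad\sum_ir_i^{n-2}=\infty. \tag{5.17}$$

Put $D_i=B(a_i,r_i/4)$, $W_i=B_i\setminus B(a_i,r_i/2)$, $W=\bigcup W_i$ and $s_i=\sup_{B_i}(\psi-\delta)$.

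Take smooth cutoff functions with values in $[0,1]$ as follows. The function $\zeta_0\in C_c^\infty(\Omega)$ equals $1$ on $\bigcup B_i$ and on $\{x\in\Omega:\psi\ge\delta\}$. The function $\zeta_1\in C_c^\infty(B(0,1/2))$ equals $1$ on $B(0,1/4)$. Define

$$\overline y=\zeta_0(\psi-\delta)+\sum_i\zeta_1\Big(\frac{x-a_i}{r_i}\Big)(s_i-\psi+\delta).$$

The terms of the sum have disjoint supports and, by (5.17), uniformly bounded second derivatives. Thus $\overline y$ is a $C^{1,1}$ function with compact support. It satisfies $\overline y\ge\psi-\delta$, with equality on $W$, and $\overline y=s_i$ on $D_i$.

Let $\beta$ be the subdifferential of $s\mapsto\sum2^{-i}|s-s_i|$, shifted by a constant so that $0\in\beta(0)$. Its values lie in an interval of length $2$, and $\beta(s_i)$ has length at least $2^{1-i}$. Set

$$\overline\xi=\min\beta(\overline y)+\sum_i2^{-i}1_{D_i},\qquad\overline u=-\Delta\overline y+\overline\xi.$$

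Then $\overline\xi\in\beta(\overline y)$. We choose $A=-\Delta$, $f=u$ and

$$K=[-M,M],\qquad M=\|\overline u\|_\infty+\|\Delta\psi\|_\infty+3,\qquad L(x,v)=\big(v-\overline u(x)+1_W(x)\big)^+.$$

Condition (I) holds with $u^+=M$, $b=2$ and $\kappa=1$. The state of $\overline u$ is $\overline y$, and $J(\overline u)=m(W)$.

Let us check that $\overline u$ solves $(P_\delta)$. Let $u$ be admissible, and write $y=y_u$, $\xi=\xi_u$. Then $u-\overline u=-\Delta(y-\overline y)+\xi-\overline\xi$. By Lemma 2.1(b) and monotonicity, its integral over $\{y>\overline y\}$ is nonnegative. On the rest of $W$ we have $y=\overline y$ and $\overline\xi=\min\beta(\overline y)$, so $u\ge\overline u$ a.e. there, by Lemma 2.1(c). With $U=W\cup\{y>\overline y\}$ we get

$$J(u)\ge\int_U(u-\overline u+1_W)\,dx\ge m(W).$$

Next we relax the constraint. Let $q$ be a radial $C^{1,1}$ function, zero outside $B(0,1)$, with $0\le q\le1$ and

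$$-\Delta q=c_11_{B(0,1/4)}-c_21_{B(0,1)\setminus B(0,1/2)}.$$

Such a function exists for small $c_1,c_2>0$ chosen so that the right side has integral zero. Let $e\in H_0^1(\Omega)$ have $-\Delta e$ equal to a positive constant, with $0<e\le1$ in $\Omega$. Choose $c_0>0$ with $e\ge2c_0$ on $\bigcup B_i$. For a fixed integer $j$, put

$$z=t\Big(e-c_0\sum_{i\le j}q\Big(\frac{x-a_i}{r_i}\Big)\Big),\qquad y=\overline y-z,\qquad\xi=\min\beta(y),\qquad u=-\Delta y+\xi.$$

Then $0<z\le t$ in $\Omega$. Hence $y\ge\psi-\delta-t$, $\xi\le\overline\xi$ everywhere, and $\xi\le\overline\xi-2^{-i}$ on $D_i$.

Since $u-\overline u=\Delta z+\xi-\overline\xi$, for small $t$ the control $u$ takes values in $K$, and so it is admissible for $(P_{\delta+t})$. The function $\Delta z$ can be positive only on the sets $D_i$, $i\le j$, and for small $t$ it is at most $2^{-i}$ there. Therefore $u\le\overline u$ everywhere, and $u\le\overline u-tc_0c_2r_i^{-2}$ on $W_i$ for $i\le j$. It follows that

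$$\liminf_{t\searrow0}\frac{\phi(\delta)-\phi(\delta+t)}t\ge c_0c_2\sum_{i\le j}r_i^{-2}m(W_i)=c\sum_{i\le j}r_i^{n-2}.$$

Letting $j\to\infty$ and using (5.17) completes the proof of Theorem 3.2. □

**6. Proof of the lower bound for the obstacle problem.** We assume (3.9). After dividing $y,u,\psi,\delta,t$ by $M/n$, we may suppose that

$$M=n,\qquad\operatorname{Lip}(\nabla\psi)\le1/100,\qquad|\Delta\psi|\le n/100.$$

Let $Y_\delta\in H_0^1(\Omega)$ solve the classical obstacle problem for $-\Delta$ with right side $-n$ and lower obstacle $(\psi-\delta)^+$. We use three standard properties; see [12] and [15].

1. $Y_\delta$ is the least $v\in H^1(\Omega)$ with $v\ge(\psi-\delta)^+$ and $\Delta v\le n$.
2. $\Delta Y_\delta=n$ on $\{Y_\delta>(\psi-\delta)^+\}$.
3. Since $-\Delta(\psi-\delta)^+\le n/100$, the Lewy–Stampacchia inequality gives $-n\le-\Delta Y_\delta\le n/100$.

Write $O_\delta=\{Y_\delta>0\}$ and $Z_\delta=\{Y_\delta=\psi-\delta>0\}$. By Lemma 2.1(c),

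$$\Delta Y_\delta=n1_{O_\delta}-(n-\Delta\psi)1_{Z_\delta}. \tag{6.18}$$

LEMMA 6.1. *Let $x_0\in\Omega$ and $g=|\nabla\psi(x_0)|$.*

(a) *If $\psi(x_0)-\delta\le-g^2$, then $Y_\delta(x_0)=0$.*

(b) *If $\psi(x_0)-\delta\ge g^2$, then $Y_\delta(x_0)=\psi(x_0)-\delta$.*

(c) *If $|\psi(x_0)-\delta|<g^2$, then $B(x_0,30g)\subset\Omega$, and the balls $B^\pm=B(x_0\pm5\nabla\psi(x_0),g)$ satisfy $B^+\subset Z_\delta$ and $B^-\cap O_\delta=\emptyset$.*

*Proof.* With $\rho=|x-x_0|$ we have

$$|\psi(x)-\psi(x_0)|\le g\rho+\rho^2/200\le g^2+\rho^2/3.$$

Property 1, applied with $v=\rho^2/2$, gives (a). Applied with $v=\psi-\delta+\rho^2/3$, it gives (b).

In case (c) we have $g>0$ and

$$|\nabla\psi-\nabla\psi(x_0)|\le3g/10\quad\text{on }B(x_0,30g). \tag{6.19}$$

So this ball lies in the support of $\psi$. On $B^\pm$, Taylor's formula gives

$$\pm(\psi-\delta)\ge4g^2-g^2-36g^2/200>2g^2>|\nabla\psi|^2,$$

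and we apply (a) and (b). □

*Proof of Theorem 3.4.* By Lemma 6.1(a), $Y_\delta$ vanishes outside the support of $\psi$. Integrating (6.18), we find

$$\int_{Z_\delta}(n-\Delta\psi)\,dx=n\,m(O_\delta). \tag{6.20}$$

Define $u_\delta=-\Delta\psi$ on $Z_\delta$ and $u_\delta=-n$ elsewhere. By (6.18), its state is $Y_\delta$ and $\xi_{u_\delta}=-n1_{\Omega\setminus O_\delta}$.

Any admissible pair $(y,u)$ satisfies $y\ge(\psi-\delta)^+$ and $\Delta y\le n$, so $y\ge Y_\delta$. By Lemma 2.1(b),

$$\int_\Omega(u+n)\,dx\ge\int_{\{y>0\}}(n-\Delta y)\,dx\ge n\,m(O_\delta).$$

For $u_\delta$ equality holds, by (6.20). Hence $u_\delta$ is optimal and

$$\phi(\delta)=\int_\Omega Y_\delta\,dx+n\,m(O_\delta)-n\,m(\Omega). \tag{6.21}$$

Any solution must have $y=Y_\delta$ and $u=-n$ outside $O_\delta$. This proves uniqueness.

Let $z=Y_\delta-Y_{\delta+t}$. Property 1 gives $0\le z\le t$. Consequently $O_{\delta+t}\subset O_\delta$, $Z_{\delta+t}\subset Z_\delta$, $z=t$ on $Z_{\delta+t}$ and $z=0$ outside $O_\delta$. Put $V=m(O_\delta\setminus O_{\delta+t})$. From (6.18) and (6.20) we obtain

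$$m(Z_\delta\setminus Z_{\delta+t})\le2V,\qquad\int_\Omega|\nabla z|^2dx\le t\int_{Z_\delta\setminus Z_{\delta+t}}(n-\Delta\psi)\,dx=ntV. \tag{6.22}$$

The set $X=\{\delta<\psi\le\delta+t\}$ is contained in $O_\delta\setminus Z_{\delta+t}$. Hence $m(X)\le3V+m(X')$, where $X'=(X\cap O_{\delta+t})\setminus Z_\delta$.

Let $x_0\in X'$ and $g=|\nabla\psi(x_0)|$. Parts (b) and (a) of Lemma 6.1 force

$$0<\psi(x_0)-\delta<g^2,\qquad-g^2<\psi(x_0)-\delta-t\le0.$$

Part (c) therefore applies at both levels, and gives $z=t$ on $B^+$ and $z=0$ on $B^-$. By (2.4),

$$\int_{B(x_0,6g)}|\nabla z|^2dx\ge ct^2g^{n-2}.$$

On the other hand, by (6.19), $\psi$ has slope at least $g/2$ in a fixed direction on $B(x_0,30g)$. Thus $m(X\cap B(x_0,30g))\le Ctg^{n-2}$. Vitali's lemma for the balls $B(x_0,6g)$, together with (6.22), gives

$$m(X')\le Ct^{-1}\int_\Omega|\nabla z|^2dx\le CV.$$

So $m(X)\le CV$, with $C$ depending only on $n$. Since $\phi(\delta)-\phi(\delta+t)\ge nV$ by (6.21), this proves (3.10).

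If $(Q_\delta)$ is strongly stable, then (3.10) between the levels $\delta-2t$ and $\delta+t$ gives (3.8). The converse is Corollary 3.3(b). □

The next proposition is the test that we shall apply to our examples.

PROPOSITION 6.2. *Assume (3.9) and let $\delta>0$. Suppose that there are $c>0$ and cubes $Q_i\subset\Omega$, of sides $\rho_i\to0$, such that $\sup_{Q_i}|\nabla\psi|=o(\rho_i^{n-1})$ and each of the sets*

$$Q_i\cap\{\nabla\psi=0,\ \psi\le\delta\},\qquad Q_i\cap\{\nabla\psi=0,\ \psi>\delta\}$$

*has measure at least $c\rho_i^n$. Then $\delta\in\mathcal E$.*

*Proof.* The oscillation $t_i$ of $\psi$ on $Q_i$ is positive and $o(\rho_i^n)$, while $m(\{\delta<\psi\le\delta+t_i\})\ge c\rho_i^n$. By (3.10), strong stability on the right fails.

Suppose that $p$ satisfies Definition 2.2 for $u_\delta$. Outside $O_\delta$ we have $\xi_{u_\delta}=-n$, so $p=0$ a.e. there. On $Z_\delta$ we have $|u_\delta|<n$. Since $H=y+(1+p)u$, (2.3) with $v=\pm n$ gives $p=-1$ a.e. on $Z_\delta$.

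Let $\tau(s)=\min\{1,s^+\}$ and $P=\tau(-p)$. Then $P\in H^1_{loc}(\Omega)$. Indeed, let $\Theta'=\tau$ and $\Theta(0)=0$. For smooth $v$ and $0\le\zeta\in C_c^\infty(\Omega)$ we have

$$\int|\nabla\tau(v)|^2\zeta=\int\Theta(v)\Delta\zeta-\int\tau(v)\zeta\,\Delta v.$$

The right side stays bounded along mollifications of $-p$, because $\Delta p$ is a measure.

Put $T=\{|\psi-\delta|<|\nabla\psi|^2\}$, a subset of the support of $\psi$. By Lemma 6.1(a) and (b), $P=1_{\{\psi>\delta\}}$ a.e. outside $T$. Hence $\nabla P=0$ a.e. outside $T$, and $\nabla P\in L^2(\Omega)$.

For $x_0\in T$ and $g=|\nabla\psi(x_0)|$, we deduce from (6.19), Lemma 6.1(c) and (2.4) that

$$\int_{B(x_0,30g)}|\nabla\psi|^{-2}dx\le Cg^{n-2}\le C\int_{B(x_0,6g)}|\nabla P|^2dx.$$

Vitali's lemma gives

$$\int_T|\nabla\psi|^{-2}dx<\infty. \tag{6.23}$$

By the Cauchy–Schwarz inequality, $I=\int_T|\nabla P|/|\nabla\psi|\,dx$ is finite.

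The two sets in the statement are disjoint from $T$, so $P$ equals $0$ on the first and $1$ on the second. Using (2.4) once more,

$$c'\rho_i^{n-1}\le\int_{Q_i}|\nabla P|\,dx\le I\sup_{Q_i}|\nabla\psi|=o(\rho_i^{n-1}),$$

which is impossible. □

REMARK 6.3. *Let $n=2$, assume (3.9), and let $\delta>0$ be the value of a smooth $\psi$ at a nondegenerate saddle point. By the Morse lemma, $m(\{\delta<\psi\le\delta+t\})\ge ct\log(1/t)$ for small $t$. Moreover $T$ contains a sector with vertex at the saddle, so (6.23) fails. Hence $\delta\in\mathcal E$. In the plane, exceptional levels therefore persist under small smooth perturbations of $\psi$.*

**7. Construction of large exceptional sets.** We use the following case of Whitney's extension theorem [17]. Let $F\subset R^n$ be compact, and let $G:F\to R$ satisfy

$$|G(x)-G(x')|=o(|x-x'|^k)\quad\text{uniformly as }|x-x'|\to0. \tag{7.24}$$

Then $G$ has a $C^k$ extension whose derivatives of orders $1,\dots,k$ vanish on $F$.

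We describe the construction when $[0,1]^n\subset\Omega$. Using a smaller cube changes only the constants. After multiplication by a cutoff function equal to $1$ near the cube, the extensions have compact support in $\Omega$.

Start from $[0,1]$, and at step $j\ge1$ remove an open interval of length $2^{-j}j^{-2}$ from the middle of each remaining interval. The total length removed is $\pi^2/12<1$. Let $\mathcal C$ be the $n$-fold product of the resulting Cantor set, so that $m(\mathcal C)>0$.

Each closed cube of generation $j-1$ contains $\nu=2^n$ cubes of generation $j$. Numbering them assigns to each $x\in\mathcal C$ a sequence of digits $d_j(x)\in\{0,\dots,\nu-1\}$. A cube of generation $j$ has volume at most $\nu^{-j}$ and meets $\mathcal C$ in a set of measure $\nu^{-j}m(\mathcal C)$. Moreover,

$$|x-x'|\ge2^{-j}j^{-2}\quad\text{if }x,x'\text{ lie in different cubes of generation }j. \tag{7.25}$$

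*Proof of Theorem 3.5(a).* Let $h_j=2^{-jk}j^{-2k-1}$ and $G(x)=\sum_jd_j(x)h_j$ on $\mathcal C$. Since $k\ge n$, we have $\nu h_{j+1}<h_j$, and so $(\nu-1)\sum_{i>j}h_i<h_j$. Thus $G$ is strictly increasing for the lexicographic order of the digits.

If the digits of $x$ and $x'$ first differ at place $j$, then (7.25) gives

$$|G(x)-G(x')|\le\nu h_j\le\nu j^{-1}|x-x'|^k.$$

It also shows that $j\to\infty$ as $|x-x'|\to0$. So (7.24) holds. Let $\psi$ be the resulting extension.

Suppose that the digits of $x\in\mathcal C$ are not eventually all $0$ or all $\nu-1$, and put $\delta=G(x)>0$. For infinitely many $j$, the pair $(d_{j+1}(x),d_{j+2}(x))$ is neither $(0,0)$ nor $(\nu-1,\nu-1)$. For such a $j$, let $Q$ be the cube of generation $j$ containing $x$, and let $\rho$ be its side.

The points of $\mathcal C\cap Q$ whose next two digits are $(0,0)$ have $\psi<\delta$. Those whose next two digits are $(\nu-1,\nu-1)$ have $\psi>\delta$. Both sets consist of critical points and have measure at least $\nu^{-2}m(\mathcal C)\rho^n$. Taylor's formula at $x$ gives $\sup_Q|\nabla\psi|=o(\rho^{k-1})$, which is $o(\rho^{n-1})$. By Proposition 6.2, $\mathcal E$ contains all but countably many points of $G(\mathcal C)$.

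Let $\mu$ be the image under $G$ of the normalized Lebesgue measure on $\mathcal C$. The pieces of $\mathcal C$ of generation $j$ are mapped into intervals of length $h_j$ whose left endpoints are at least $h_j$ apart. Hence an interval $I$ with $h_{j+1}<|I|\le h_j$ satisfies

$$\mu(I)\le3\cdot2^{-nj}\le C_s|I|^s\qquad\text{for every }s\in(0,n/k).$$

By the mass distribution principle, $G(\mathcal C)$, and therefore $\mathcal E$, has dimension at least $n/k$. Corollary 3.3(a) gives the opposite inequality. □

*Proof of Theorem 3.5(b).* Since $E$ is null, there is a sequence of intervals $[s_i,s_i+h_i)$, with distinct $s_i\in(0,1)$ and $\sum h_i<\infty$, which covers each point of $E$ infinitely often. Choose $m_i>0$ with $\sum m_i=1/2$ and $h_i/m_i\to0$.

Consider the probability measure on $[0,1]$ consisting of half the Lebesgue measure and atoms of mass $m_i$ at the points $s_i$. Its quantile function $q$ is $2$-Lipschitz and equals $s_i$ on a closed interval of length $m_i$. That interval contains a closed $\nu$-adic interval of length at least $m_i/(2\nu)$. Let $Q_i$ be the cube with the same digits as this $\nu$-adic interval, and let $\rho_i$ be its side. The cubes $Q_i$ are disjoint, so $\rho_i\to0$. Also $\rho_i^n\ge cm_i$, so $h_i=o(\rho_i^n)$.

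On the compact set $F=\mathcal C\cup\bigcup Q_i$ define

$$G(x)=q\Big(\sum_jd_j(x)\nu^{-j}\Big)\ \text{ on }\mathcal C,\qquad G=s_i\ \text{ on }Q_i.$$

The two definitions agree on $\mathcal C\cap Q_i$. Let $x,x'\in F$ be distinct and not in the same $Q_i$. For some $j$ they lie in one cube of generation $j-1$ and in different cubes of generation $j$. By (7.25),

$$|G(x)-G(x')|\le2\nu^{1-j}\le C\,2^{-(n-k)j}j^{2k}|x-x'|^k.$$

As $k<n$, (7.24) holds. Let $\psi_0$ be the resulting extension.

Fix $\vartheta\in C_c^\infty((0,1)^n)$ equal to $1$ on a smaller cube, and let $\vartheta_i$ be its copy rescaled to $Q_i$. Put

$$\psi=\psi_0+\sum_ih_i\vartheta_i.$$

The terms of the series have disjoint supports, and their $C^k$ norms are at most $Ch_i\rho_i^{-k}\to0$. Hence $\psi\in C_c^k(\Omega)$.

On $Q_i$ we have $\psi=s_i+h_i\vartheta_i$, so $\sup_{Q_i}|\nabla\psi|\le Ch_i/\rho_i=o(\rho_i^{n-1})$. Furthermore, $\psi$ equals $s_i$ on one open subset of $Q_i$ and $s_i+h_i$ on another, and each occupies a fixed fraction of $Q_i$. If $\delta\in E$, then $s_i\le\delta<s_i+h_i$ for infinitely many $i$. Proposition 6.2 gives $\delta\in\mathcal E$. □
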